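\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{A Single Pseudo-Sample and Long Steps:\\
Near-Optimal Random-Walk ABC-MCMC under a Flat Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markov chain Monte Carlo version of approximate Bayesian computation
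(ABC-MCMC), one pseudo-sample per iteration is known to be almost as efficient
as any fixed number. We compare the single-pseudo-sample chain with every
algorithm that calls the simulator. We assume a flat prior on $\R^d$, the
uniform kernel and a stationary start, and measure error in the worst case over
bounded test functions and over likelihoods within a factor of two of a given
one. If the random-walk step lengths are log-uniform on a suitable range, then
$O(n\log n)$ iterations match, up to an absolute constant, the smallest error
attainable with $n$ simulations. This needs only a bound on the elongation of
the highest posterior density regions, but the constant in $O(n\log n)$ is at
least exponential in $d$. For spherically symmetric unimodal likelihoods,
$O(n(d\log d+\log n))$ iterations suffice, and random walks cannot in general
avoid a factor $d$. For a Gaussian likelihood and Gaussian steps we find the
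asymptotic variance of the estimated posterior mean exactly. As $d\to\infty$
the step covariance should equal the posterior covariance instead of shrinking
like $1/d$, and the chain is then asymptotically within a factor of two of the
local minimax bound for all algorithms.
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) replaces evaluation of a likelihood by
simulation. At a parameter value $\theta\in\R^d$ one draws a
\emph{pseudo-sample} from the model, and calls it a \emph{hit} if its summary
statistic lies within a tolerance $\epsilon$ of the observed one. This rule is
known as the uniform kernel. Write $L(\theta)$ for the probability of a hit.
Throughout this paper the prior is flat and $Z=\int L$ is positive and finite,
so the ABC posterior $\pi$ has density $L/Z$.

Algorithm~\ref{alg:abc} is the random-walk form of ABC-MCMC
\citep{marjoram,andrieu09}. It has two tuning choices: the number $M$ of
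pseudo-samples, and a symmetric density $q$ for the steps. When $M=1$, it moves
exactly when the pseudo-sample is a hit.

\begin{alg}[Random-walk ABC-MCMC]\label{alg:abc}
From the current state $(\theta,W)$:
\begin{enumerate}
\item Draw $\xi\sim q$ and put $\theta'=\theta+\xi$.
\item Draw $M$ independent pseudo-samples at $\theta'$, and let $W'$ be the
fraction that are hits.
\item Move to $(\theta',W')$ with probability $\min\{1,W'/W\}$, and otherwise
stay at $(\theta,W)$.
\end{enumerate}
\end{alg}

\citet{bornn} proved that, for nonnegative definite chains, $M=1$ is within a
factor of two of the best $M$. \citet{stl} extended the comparison to averages
of general unbiased estimators. These results compare
Algorithm~\ref{alg:abc} only with itself, and leave open whether it is a good
use of the simulator for any $M$. There is reason for doubt. The chain sticks
where $L$ is small, and is typically not geometrically ergodic \citep{lee}.
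This has motivated methods that draw a random number of pseudo-samples or use
interacting populations.

We show that, in a minimax sense, little can be gained by such methods once $q$
is chosen well. Our main result (Theorem~\ref{thm:main}) concerns steps with a
uniform direction and a log-uniform length. With these steps and $M=1$,
Algorithm~\ref{alg:abc} matches the error of the best algorithm with $n$
simulations, up to an absolute constant, after $Kn$ iterations. Here
$K=2G\log(4Gn)$, where $G$ measures the elongation of the level sets of the
likelihood. No smoothness, unimodality or spectral gap is assumed. For
spherically symmetric unimodal likelihoods we obtain $K=d\log(66d)+\log(2n)$,
which is polynomial in $d$ even when the problem itself requires exponentially
many simulations. For a Gaussian likelihood we compute sharp constants
(Theorem~\ref{thm:gauss} and Corollary~\ref{cor:two}). In high dimension a
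factor of two appears again, this time against all algorithms.

The explanation starts from a known fact about importance sampling: simulations
are best spread with density roughly proportional to $\sqrt L$
\citep{fearnhead,alsing}. A stationary chain simulates at points with density
$\pi*q$. For short steps this is roughly proportional to $L$, which neglects
the tails, and changing $M$ does not alter it. Long steps do alter it. The work
lies in showing that the chain then makes full use of its simulations.

Optimal scaling theory recommends a step covariance of order $1/d$ times the
posterior covariance, both for exact likelihoods \citep{rgg} and for noisy ones
\citep{strr,schmon}. The latter results concern noise whose law does not depend
on $\theta$, at least in the limit. In ABC the noise has relative variance
$1/L(\theta)-1$, and we find that this changes the answer. \citet{sherlock24}
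also cautions that standard tuning advice can overlook heavy-tailed noise.
Heavy-tailed and randomized steps have been used to improve mixing when the
likelihood can be evaluated \citep{jarner,guan,grazzi}, and the step density
$|z|^{-d}$ that we use is that of the small-world model of \citet{kleinberg}.
Our lower bounds use standard methods. The contribution is the set of upper
bounds for Algorithm~\ref{alg:abc} that nearly match them.

\section{Efficiency of Random-Walk ABC-MCMC}\label{sec:main}

Let $Q_M$ be the transition kernel of Algorithm~\ref{alg:abc}, which we always
start in stationarity. For a function $f$ of $\theta$, let $\bar f_N$ be its
average over $N$ iterations, and put
\[
v(f,Q_M)=\lim_{N\to\infty}N\Var(\bar f_N),\qquad
V(f,Q_M)=v(f,Q_M)+\Var_\pi(f).
\]
We write $\pi(f;A)=\int_A f\,d\pi$, and $\omega_d$ for the volume of the unit
ball.

An \emph{algorithm with budget $n$} receives one exact draw from $\pi$ and then
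calls the simulator at most $n$ times. Each call is made at a point that may
depend on all earlier output and on private randomness, and returns a fresh
pseudo-sample. This covers fixed or random numbers of pseudo-samples,
sequential Monte Carlo, and methods that fit a surrogate to the simulations.

At a single known likelihood an algorithm could simply print the answer. We
therefore fix a reference likelihood $L_0$, with integral $Z_0$ and posterior
$\pi_0$, and require accuracy throughout
\[
\cL=\{L \text{ measurable}: L_0/2\le L\le L_0\}.
\]
Competing algorithms may know $L_0$. As $L$ varies, we keep fixed the
conditional laws of a pseudo-sample given a hit and given a miss. Define
\[
\Delta_n=\pi_0\big(\min\{1,(nL_0)^{-1/2}\}\big).
\]
We begin with a benchmark, which follows from Le Cam's two-point method
\citep[Chapter~2]{tsybakov}.

\begin{lemma}\label{lem:lower}
For every $L_0$ and $n$ there is a function $f$ with $|f|\le1$ such that the
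output $\hat f$ of any algorithm with budget $n$ satisfies
$\sup_{L\in\cL}\E|\hat f-\pi(f)|\ge\Delta_n/16$.
\end{lemma}

\begin{proof}
Let $u:\R^d\to[0,1/4]$. Choose $c$ so that $f=\sign(\theta_1-c)$ has
$\pi_0(uf)=0$. The likelihoods $L_\pm=\frac23L_0(1\pm uf)$ lie between $L_0/2$
and $5L_0/6$. Their posteriors are $\pi_\pm=(1\pm uf)\pi_0$, and
$\pi_\pm(f)=\pi_0(f)\pm\pi_0(u)$.

Bound each Kullback--Leibler divergence by the corresponding $\chi^2$
divergence. The initial draw contributes at most $6\pi_0(u^2)$. A call at
$\theta$ contributes at most
$(L_+-L_-)^2/\{L_-(1-L_-)\}\le22u^2L_0$, evaluated at $\theta$. By the chain
rule, the divergence between the two laws of the whole run is at most
\begin{equation}\label{eq:kl}
6\pi_0(u^2)+22\,\E_{L_+}\sum_{\text{calls}}(u^2L_0)(\theta).
\end{equation}
If \eqref{eq:kl} is at most $1/2$, then by Pinsker's inequality the two laws are
within $1/2$ in total variation. The two targets differ by $2\pi_0(u)$, so one
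of the two expected errors is at least $\pi_0(u)/2$. Now take
$u=\frac18\min\{1,(nL_0)^{-1/2}\}$, for which \eqref{eq:kl} is at most $28/64$.
\end{proof}

We next show that Algorithm~\ref{alg:abc} nearly attains this benchmark. For
$0<r_-<r_+$, let the step have a uniform direction and a length that is
log-uniform on $[r_-,r_+]$. Its density is
\begin{equation}\label{eq:q}
q(z)=\frac{\mathbf 1\{r_-\le|z|\le r_+\}}{\lambda\,\omega_d|z|^d},
\qquad \lambda=d\log(r_+/r_-).
\end{equation}
Let $H_t=\{L_0\ge t\}$, let $t_0$ be a median of $L_0(\theta)$ under $\pi_0$,
and put
\[
G=\sup_{0<t\le t_0}\frac{\omega_d\diam(H_t)^d}{\vol(H_t)}.
\]

\begin{thm}\label{thm:main}
Let $n\ge1$, and use $M=1$ and the steps \eqref{eq:q}. Assume one of the
following.
\begin{enumerate}
\item[(a)] $G<\infty$, $\;\omega_dr_-^d\le Z_0/4$ and
$\omega_dr_+^d\ge GnZ_0$. In this case put $K=2G\lambda$.
\item[(b)] $L_0$ is a nonincreasing function of $|\theta-\theta_*|$ for some
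$\theta_*$, and $r_-\le m/(33d)$ and $r_+\ge2(2n)^{1/d}m$, where $m$ is the
median of $|\theta-\theta_*|$ under $\pi_0$. In this case put $K=\lambda$.
\end{enumerate}
Then for every $L\in\cL$, every $f$ with $|f|\le1$ and every $N\ge Kn$,
\[
\E|\bar f_N-\pi(f)|\le256\,\Delta_n .
\]
\end{thm}

\noindent The proofs of this and the remaining results of the section are in
Appendix~\ref{app:proofs}. The narrowest permitted ranges give
$K=2G\log(4Gn)$ in (a) and $K=d\log(66d)+\log(2n)$ in (b). The scale of the
posterior need only be known crudely, since multiplying $r_+/r_-$ by $F$ adds
just $d\log F$ to $\lambda$.

Case (a) allows skewed, multimodal and discontinuous likelihoods. For example,
$G$ is finite if $L_0$ lies between $c_1e^{-c_2|\theta|^\alpha}$ and
$c_3e^{-c_4|\theta|^\alpha}$ for some positive constants, or between two
positive multiples of $(1+|\theta|)^{-\alpha}$ with $\alpha>d$. However,
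$G\ge2^d$ always.

Case (b) extends to elliptical contours by a linear change of coordinates,
which is also applied to the steps. It then covers the simulator
$y\sim\cN(A\theta,I)$, with $A$ of full column rank and Euclidean distance, at
every tolerance. The exponential factor is removed by the next inequality. It
says that, for the purpose of mixing, a step with density $|z|^{-d}$ is at
least half as good as a jump that forgets its direction entirely. A pointwise
comparison would give $2^{-d}$ in place of $1/2$.

\begin{lemma}\label{lem:poisson}
Let $X$ and $Y$ be independent and uniform on concentric spheres in $\R^d$ of
radii $r'<r$. For every bounded measurable $g$,
\[
\E\left[\frac{(g(X)-g(Y))^2}{|X-Y|^d}\right]
\ge\frac{1}{2r^d}\,\E\big[(g(X)-g(Y))^2\big].
\]
\end{lemma}

\noindent The factor $d$ that remains in case (b) cannot be removed by any
choice of $q$ and $M$.

\begin{prop}\label{prop:ball}
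Let $d\ge14$, and let $L$ equal $p\in(0,1]$ on the unit ball and $0$ elsewhere.
For every symmetric $q$ and every $M$ there is a coordinate $i$ such that
$f=\sign(\theta_i)$ satisfies $Mv(f,Q_M)\ge d/(14p)$.
\end{prop}

\noindent For comparison, rejection sampling with uniform proposals on the ball
has cost times variance equal to $1/p$.

We now turn to sharp constants. Consider
\begin{equation}\label{eq:gauss}
L_0(\theta)=p\,e^{-|\theta|^2/2},\qquad 0<p\le1,
\end{equation}
for which $\pi_0=\cN(0,I)$. In standardized coordinates, this is the limiting
shape of the likelihood of the linear Gaussian simulator as $\epsilon\to0$.
Take $L=L_0$ and $q=\cN(0,S)$ with $S$ positive definite. As in \citet{bornn},
we measure running time by the number of pseudo-samples per iteration times the
asymptotic variance. For the posterior mean this is
\[
C(M,S)=M\sum_{i=1}^dv(\theta_i,Q_M).
\]

\begin{thm}\label{thm:gauss}
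For the likelihood \eqref{eq:gauss}, the following hold.
\begin{enumerate}
\item[(a)] For $s>0$ and $\rho=1/(1+s)$,
\begin{equation}\label{eq:exact}
v(\theta_i,Q_1)=\frac2p\,(2+s)^{d/2+1}
\sum_{j=1}^\infty\frac{\rho^j}{(1-\rho^{2j})^{d/2+1}}-1
\qquad\text{when } S=sI.
\end{equation}
\item[(b)] As $d\to\infty$, uniformly in $p$, both $C(1,I)$ and
$\inf_{M,S}C(M,S)$ equal $(1+O(1/d))\,d\,2^{d+2}/p$.
\item[(c)] For all $d$, $M$ and $S$, with $s_1,\dots,s_d$ the eigenvalues of
$S$,
\[
\frac{C(M,S)}{C(1,I)}\ge\frac1{16}\prod_{i=1}^d\frac{1+s_i}{2\sqrt{s_i}}.
\]
\end{enumerate}
\end{thm}

\noindent By (c), the usual choice $S=(2.38^2/d)I$ loses a factor of at least
$(d/23)^{d/2}/16$, whatever the number of pseudo-samples.

To compare constants with arbitrary algorithms we shrink the neighborhood of
$L_0$. Let $\cL_\eta=\{L\le1:|L-L_0|\le\eta L_0\}$ for $0<\eta<1$, let $\mu(L)$
be the posterior mean, and put
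\[
\cI=\Big\{\pi_0\Big(|\theta|\sqrt{(1-L_0)/L_0}\Big)\Big\}^2.
\]

\begin{cor}\label{cor:two}
Let $L_0$ be given by \eqref{eq:gauss}. For every $\eta$, the outputs
$\hat\mu_n$ of any sequence of algorithms with budgets $n$ satisfy
\begin{equation}\label{eq:lam}
\liminf_{n\to\infty}\;\sup_{L\in\cL_\eta}n\,\E|\hat\mu_n-\mu(L)|^2\ge\cI .
\end{equation}
Algorithm~\ref{alg:abc} with $M=1$ and $q=\cN(0,I)$ satisfies
\begin{equation}\label{eq:two}
\lim_{\eta\to0}\;\sup_{n}\;\sup_{L\in\cL_\eta}n\,\E|\bar\theta_n-\mu(L)|^2
\le\frac{2\,(1+1/d)\,\{1+(4/5)^{d/2+1}\}}{(1-3^{-(d+1)/2}p)^2}\;\cI .
\end{equation}
\end{cor}

\noindent The factor multiplying $\cI$ in \eqref{eq:two} tends to $2$ as
$d\to\infty$. It is less than $7$ in every dimension when $p\le0.01$.

\subsection{Numerical illustration}

The table gives the limit of $C(1,sI)/\cI$ as $p\to0$, evaluated from
\eqref{eq:exact} to two significant figures.

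\begin{center}
\begin{tabular}{l|cccc}
 & $d=1$ & $d=5$ & $d=10$ & $d=20$\\ \hline
$s=1$ & 5.3 & 3.1 & 2.6 & 2.2\\
$s=2.38^2/d$ & 3.0 & 3.0 & 4.9 & 200
\end{tabular}
\end{center}

\noindent The usual rule does well in low dimension, where its steps are still
as wide as the posterior, and deteriorates quickly beyond $d=10$. The expected
squared jump distance gives no warning of this. From the description of the
accepted moves in Appendix~\ref{app:proofs}, it equals
$2dps(2+s)^{-d/2-1}$, which is largest at $s=4/d$. That criterion overlooks the
rare long holding times that dominate \eqref{eq:exact}.

\section{Discussion}

In the settings of Theorem~\ref{thm:main}, the stickiness of ABC-MCMC can be
treated through the proposal alone. With one pseudo-sample and a wide range of
step lengths, the chain is within a factor $K$ in cost, and an absolute
constant in error, of the minimax benchmark. For a Gaussian likelihood and very
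long runs, one Gaussian scale is enough. Appendix~\ref{app:finite} shows that
in high dimension no single Gaussian scale serves all budgets.

The results have limits. The target is the ABC posterior at a fixed tolerance,
and we do not count the cost of finding a starting point. The lower bounds
require accuracy on a nonparametric neighborhood, so a method that correctly
assumes a parametric form for $L$ can beat them. The constant $256$ has not
been optimized. We leave open the extension to informative priors, whether the
logarithms in $K$ are needed, and which non-elliptical likelihoods admit a
random walk with an overhead polynomial in $d$.

\appendix
\section{Proofs}\label{app:proofs}

Let $W_x$ and $W_y$ be independent fractions of hits among $M$ pseudo-samples
at $x$ and at $y$. For a function $g$ of $\theta$, the Dirichlet form of $Q_M$
is
\[
\cE_M(g)=\frac1{2Z}\iint q(y-x)\,\E[\min(W_x,W_y)]\,(g(x)-g(y))^2\,dx\,dy .
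\]
For $M=1$ we drop the subscript, so that
\[
\cE(g)=\frac Z2\iint q(y-x)(g(x)-g(y))^2\,\pi(dx)\pi(dy).
\]
We write $\cE_0$ for this form when $L=L_0$.

Let $f\in L^2(\pi)$ have mean zero and spectral measure $\sigma$ under the
reversible kernel $Q_M$. Then $V(f,Q_M)=\int2(1-x)^{-1}\sigma(dx)$, which gives
the standard variational formulas
\begin{equation}\label{eq:var}
V(f,Q_1)=2\sup_{g\text{ bounded}}\frac{\pi(fg)^2}{\cE(g)},\qquad
V(f,Q_M)\ge\frac{2\pi(fg)^2}{\cE_M(g)}\quad\text{for } g\in L^2(\pi).
\end{equation}
Also $N\Var(\bar f_N)=\int\{1+2\sum_{k=1}^{N-1}(1-k/N)x^k\}\sigma(dx)$. The
integrand is at most $(1+x)/(1-x)$ for $x\ge0$ and at most $1$ for $x<0$.
Hence, for every $N$,
\begin{equation}\label{eq:finite}
N\Var(\bar f_N)\le V(f,Q_M).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Center the spheres at the origin. The Poisson kernel of the ball of radius $r$,
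relative to the uniform probability on its boundary, is
\[
P(x,y)=\frac{r^{d-2}(r^2-|x|^2)}{|x-y|^d}.
\]
It maps a spherical harmonic of degree $k$ on the outer sphere to $(r'/r)^k$
times the same function of direction on the inner sphere \citep[Chapters~1
and~5]{axler}. For $d=1$ this is checked directly, with $k\in\{0,1\}$.

Weighting the law of $(X,Y)$ by $P$ therefore preserves both marginals, and
under the weighted law the correlation of $g(X)$ and $g(Y)$ is at most $r'/r$.
Let $g(X)$ and $g(Y)$ have means $b',b$ and standard deviations
$\tau',\tau$. Then
\begin{align*}
\E[P(X,Y)(g(X)-g(Y))^2]&\ge(b-b')^2+\tau^2+\tau'^2-2(r'/r)\tau\tau'\\
&\ge(1-r'/r)\,\E[(g(X)-g(Y))^2].
\end{align*}
Dividing by $r^{d-2}(r^2-r'^2)$ gives the lemma, with the constant
$1/\{r^{d-1}(r+r')\}\ge1/(2r^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=\{L_0\ge1/n\}$ and $\Phi=\pi_0(L_0^{-1/2};B)$, so that
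\[
\Delta_n=\pi_0(B^c)+\Phi/\sqrt n .
\]
The error is at most $2$, so we may assume $\Delta_n<1/8$. Since
$\int_B\sqrt{L_0}=Z_0\Phi$,
\begin{equation}\label{eq:vol}
\vol(H_t)\le Z_0\Phi/\sqrt t\quad\text{for }t\ge1/n,
\qquad\text{and also}\quad \vol(B)\le nZ_0 .
\end{equation}
Fix a bounded $g$, and write $D(x,y)=|g(x)-g(y)|$ and
$\Pi=\pi_0\otimes\pi_0$. In each of the two cases we declare certain pairs of
points of $B$ to be \emph{linked}, in a symmetric way. We let $\cS$ contain one
of the two orderings of each linked pair, up to a null set, so that
\begin{equation}\label{eq:half}
\cE_0(g)\ge Z_0\int_\cS q(y-x)D^2\,d\Pi .
\end{equation}
We shall verify two properties:
\begin{enumerate}
\item[(i)] for almost all $x,x'\in B$, the points linked to both have
$\pi_0$-mass at least $1/4$;
\item[(ii)] $\int_\cS D\,d\Pi\le\Phi\sqrt{2K\cE_0(g)}$.
\end{enumerate}

\emph{Case (a).} Since $\pi_0(B^c)<1/8$ and $\pi_0(L_0\le t_0)\ge1/2$, we have
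$t_0\ge1/n$ and $\Phi\ge\frac38t_0^{-1/2}$. It follows that
$\omega_d\diam(B)^d\le GnZ_0$, so $\diam(B)\le r_+$. Link $x,y\in B$ if
$|x-y|\ge r_-$. Because $L_0\le1$, every ball of radius $r_-$ has mass at most
$1/4$. The mass in (i) is therefore at least $1-1/8-1/2$.

Order each linked pair so that $L_0(y)\le L_0(x)$, breaking ties by the first
coordinate. Put $t(y)=\min\{L_0(y),t_0\}$. Both points lie in $H_{t(y)}$, so by
\eqref{eq:vol},
\[
\frac1{Z_0\,q(y-x)}=\frac{\lambda\omega_d|x-y|^d}{Z_0}
\le\frac{\lambda G\vol(H_{t(y)})}{Z_0}\le\frac{\lambda G\Phi}{\sqrt{t(y)}} .
\]
By \eqref{eq:half} and the Cauchy--Schwarz inequality,
\[
\Big(\int_\cS D\,d\Pi\Big)^2\le\cE_0(g)\,\lambda G\Phi\,(\Phi+t_0^{-1/2})
\le4\lambda G\Phi^2\cE_0(g),
\]
which is (ii).

\emph{Case (b).} Translate so that $\theta_*=0$. Link $x,y\in B\setminus\{0\}$
if
\[
\max\{|x|,|y|\}\ge m\qquad\text{and}\qquad
\big|\log|x|-\log|y|\big|\ge\frac1{32d}.
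\]
Under $\pi_0$, the density of $\log|\theta|$ at $\log|y|$ is
$d\,\omega_d|y|^dL_0(y)/Z_0$. This is at most $d$, because $L_0$ is
nonincreasing in the radius. For a given $x$, the second condition thus
excludes mass at most $1/16$. Counting only points with $|y|\ge m$, the mass in
(i) is at least $1/2-1/8-2/16=1/4$.

A linked pair has $|x-y|\ge m(1-e^{-1/(32d)})\ge m/(33d)\ge r_-$. Also
$Z_0/2\le\omega_dm^d$, so by \eqref{eq:vol} the ball $B$ has radius at most
$(2n)^{1/d}m$, and $|x-y|\le r_+$. Hence $q(y-x)=1/(\lambda\omega_d|x-y|^d)$ on
linked pairs. Order them so that $|x|<|y|$.

Membership of $\cS$ depends only on the two radii, and under $\Pi$ the
directions are independent and uniform given the radii. We may therefore apply
Lemma~\ref{lem:poisson} conditionally in \eqref{eq:half}. Using also
$\omega_d|y|^d\le\vol(H_{L_0(y)})$ and \eqref{eq:vol}, we get
\[
\cE_0(g)\ge\int_\cS\frac{Z_0D^2}{2\lambda\omega_d|y|^d}\,d\Pi
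\ge\frac1{2\lambda\Phi}\int_\cS\sqrt{L_0(y)}\,D^2\,d\Pi .
\]
The Cauchy--Schwarz inequality gives
$(\int_\cS D\,d\Pi)^2\le2\lambda\Phi^2\cE_0(g)$, which is (ii).

\emph{Conclusion in both cases.} Integrate $D(x,x')\le D(x,y)+D(x',y)$ over the
points $y$ linked to both $x$ and $x'$, and then over $x,x'\in B$. Properties
(i) and (ii) yield
\begin{equation}\label{eq:poincare}
\int_{B\times B}D\,d\Pi\le16\int_\cS D\,d\Pi\le16\,\Phi\sqrt{2K\cE_0(g)}.
\end{equation}
Now let $L\in\cL$, so that $\pi\le2\pi_0$ and $\cE_0\le4\cE$. We treat the
region $B^c$ separately, in the spirit of weak Poincar\'e inequalities
\citep{alpw}. Write $f-\pi(f)=f_1+f_2$, where
\[
f_1(x)=\mathbf 1_B(x)\int_B(f(x)-f(y))\,\pi(dy).
\]
Then $\pi(f_1)=0$, and by symmetrizing and applying \eqref{eq:poincare},
\[
|\pi(f_1g)|=\frac12\Big|\int_B\!\int_B(f(x)-f(y))(g(x)-g(y))\,\pi(dx)\pi(dy)\Big|
\le4\int_{B\times B}D\,d\Pi\le128\,\Phi\sqrt{2K\cE(g)}.
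\]
By \eqref{eq:var}, $V(f_1,Q_1)\le256^2K\Phi^2$. By \eqref{eq:finite}, the
average of $f_1$ over $N\ge Kn$ iterations has expected absolute value at most
$256\,\Phi/\sqrt n$.

The remainder is
$f_2(x)=\int(f(x)-f(y))\mathbf 1\{(x,y)\notin B\times B\}\,\pi(dy)$. By
stationarity, its average has expected absolute value at most
$\pi(|f_2|)\le4\pi(B^c)\le8\pi_0(B^c)$. Adding the two bounds proves the
theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Put $\kappa=\min\{1,Mp\}$. For $x,y$ in the ball,
$\E[\min(W_x,W_y)]\le\E[W_x]\,\mathbb P(W_y>0)\le p\kappa$. Two unit balls
whose centers are $r\le2$ apart intersect inside a ball of radius
$(1-r^2/4)^{1/2}$. Hence
\[
\sum_{i=1}^d\cE_M(\theta_i)\le\frac\kappa2\sup_{r\ge0}r^2e^{-dr^2/8}
\le\frac{3\kappa}{2d},
\]
and some $i$ has $\cE_M(\theta_i)\le3\kappa/(2d^2)$. We have
$\pi(\theta_i^2)=1/(d+2)$ and $\pi(\theta_i^4)=3/\{(d+2)(d+4)\}$, so H\"older's
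inequality gives
$\pi(|\theta_i|)^2\ge\pi(\theta_i^2)^3/\pi(\theta_i^4)\ge1/(9d)$. Taking
$g=\theta_i$ in \eqref{eq:var} shows that $V(f,Q_M)\ge d/(7\kappa)$. Since
$d\ge14$, we get $v(f,Q_M)=V(f,Q_M)-1\ge d/(14\kappa)$. Finally,
$M/\kappa\ge1/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use the chain of accepted moves, as do \citet{doucet} and
\citet{deligiannidis}. For $M=1$, the acceptance probability at $x$ is
$a(x)=(L_0*q)(x)$, and accepted moves follow the kernel
$R(x,dy)=q(y-x)L_0(y)\,dy/a(x)$. Rotate so that $S$ is diagonal, which does not
change $C(M,S)$, and put $\rho_i=1/(1+s_i)$. Completing the square gives
\[
a(x)=p\prod_i\rho_i^{1/2}e^{-\rho_ix_i^2/2},\qquad
R(x,\cdot)=\bigotimes_i\cN(\rho_ix_i,\,1-\rho_i).
\]
Thus $R$ is a Gaussian autoregression, reversible for the measure $a\pi_0$. Its
spectrum on mean-zero functions lies in $[0,\max_i\rho_i]$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(a\pi_0)$. Suppose
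that $\pi_0(f)=0$ and $\pi_0(f^2/a)<\infty$, and put $F=f/a$. Then
$\langle F,1\rangle=0$, $\pi_0(fg)=\langle F,g\rangle$ and
$\cE_0(g)=\langle g,(I-R)g\rangle$. By \eqref{eq:var},
\begin{equation}\label{eq:jump}
V(f,Q_1)=2\sum_{k\ge0}\langle F,R^kF\rangle,\qquad
2\pi_0(f^2/a)\le V(f,Q_1)\le\frac{2\pi_0(f^2/a)}{1-\max_i\rho_i}.
\end{equation}

(a) When $S=sI$, the measure $a\pi_0$ is $\bar a=p\{\rho/(1+\rho)\}^{d/2}$
times the law $\cN(0,I/(1+\rho))$. Let $(X_k)$ be the stationary chain with
kernel $R$. For $f=\theta_i$,
\[
\langle F,R^kF\rangle=\frac{\bar a}{p^2\rho^d}\,
\E\Big[X_{0,i}X_{k,i}\,e^{\rho(|X_0|^2+|X_k|^2)/2}\Big].
\]
The vectors $(X_0\pm X_k)/\sqrt2$ are independent, with independent coordinates
of variance $\tau_\pm=(1\pm\rho^k)/(1+\rho)$. Weighting $\cN(0,\tau)$ by
$e^{\rho x^2/2}$ multiplies its mass by $(1-\rho\tau)^{-1/2}$ and changes its
variance to $\tau/(1-\rho\tau)$. Here
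$1-\rho\tau_\pm=(1\mp\rho^{k+1})/(1+\rho)$. The expectation therefore equals
\[
\left\{\frac{(1+\rho)^2}{1-\rho^{2k+2}}\right\}^{d/2}
\frac12\left\{\frac{1+\rho^k}{1-\rho^{k+1}}-\frac{1-\rho^k}{1+\rho^{k+1}}\right\}
=\frac{(1+\rho)^{d+1}\rho^k}{(1-\rho^{2k+2})^{d/2+1}}.
\]
Since $(1+\rho)/\rho=2+s$, substituting in \eqref{eq:jump} with $j=k+1$ gives
\eqref{eq:exact}.

(b) and (c). For $s=1$, the term $j=1$ contributes $2^{d+2}/p$ to
\eqref{eq:exact}. The ratio of term $j\ge2$ to this term is at most
$2^{1-j}(4/5)^{d/2+1}$. Hence
\begin{equation}\label{eq:upper}
C(1,I)+d\le\frac{d\,2^{d+2}}p\,\{1+(4/5)^{d/2+1}\}.
\end{equation}

For a lower bound, let $M$ and $S$ be arbitrary. We have
$\E[\min(W_x,W_y)]\le\min\{L_0(x),L_0(y)\}$. The integral of the minimum of
two standard normal densities with centers $r$ apart is at most $e^{-r^2/8}$.
So $\sum_i\cE_M(\theta_i)\le\frac12\sup_rr^2e^{-r^2/8}\le3/2$. Taking
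$f=g=\theta_i$ in \eqref{eq:var} gives
$\sum_iV(\theta_i,Q_M)\ge\sum_i2/\cE_M(\theta_i)\ge4d^2/3$, and hence
\[
\sum_iv(\theta_i,Q_M)\ge\Big(1-\frac3{4d}\Big)\sum_iV(\theta_i,Q_M).
\]
Theorem~1 of \citet{stl} states that $V(f,Q_1)\le MV(f,Q_M)$ for every
$f\in L^2(\pi)$ depending only on $\theta$. Together with \eqref{eq:jump}, this
gives
\begin{equation}\label{eq:lowerC}
C(M,S)\ge2\Big(1-\frac3{4d}\Big)T,\qquad
T=\pi_0(|\theta|^2/a)=\frac1p\prod_i\frac{1+s_i}{\sqrt{s_i}}\;
\sum_i\Big(1+\frac1{s_i}\Big).
\end{equation}
Part (c) follows, because $C(M,S)\ge T/2$, the last sum is at least $d$, and
$C(1,I)\le d\,2^{d+3}/p$.

For (b), put $\chi_d=\pi_0(|\theta|)$. Since $\chi_d\chi_{d+1}=d$ and
$\chi_{d+1}^2\le d+1$, we have $\chi_d^2\ge d^2/(d+1)$. Since $\int a=Z_0$, the
Cauchy--Schwarz inequality gives
\[
T\ge\pi_0(|\theta|L_0^{-1/2})^2=\frac{2^{d+1}\chi_d^2}p
\ge\frac{2^{d+1}d^2}{(d+1)p}.
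\]
Combining this with \eqref{eq:lowerC} and \eqref{eq:upper} proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We prove \eqref{eq:lam} by the van Trees argument \citep{gill}; see
\citet{armstrong} for related bounds under adaptive designs. Fix $\tau>0$, let
$A=\{\theta\ne0:\tau\le L_0(\theta)\le1-\tau\}$, and for $t\in\R^d$ with
$|t|\le b$ put
\[
L_t(\theta)=L_0(\theta)+\mathbf 1_A(\theta)\,\frac{t\cdot\theta}{|\theta|}
\sqrt{L_0(\theta)(1-L_0(\theta))}.
\]
For small $b$ these likelihoods lie in $\cL_\eta$, and the density of the run
of an algorithm, relative to its law at $t=0$, is positive and smooth in $t$.
Its score $U_t$ is a sum of martingale differences. Each call contributes at
most
\[
c_b=\sup_{|t|\le b}\;\sup_A\frac{L_0(1-L_0)}{L_t(1-L_t)}
\]
to $\E|U_t|^2$, and the initial draw contributes a bounded amount.

Give $t$ a smooth density $\psi$ that is supported in $\{|t|\le b\}$ and has
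finite Fisher information. Write $\mu_t=\mu(L_t)$. We may assume that the Bayes
risk of $\hat\mu_n$ is finite. Integration by parts in $t$ gives
\[
\E\big[(\hat\mu_n-\mu_t)\cdot(U_t+\nabla\log\psi(t))\big]
=\int\psi(t)\operatorname{div}\mu_t\,dt .
\]
By the Cauchy--Schwarz inequality, the Bayes risk is at least
$(\int\psi\operatorname{div}\mu_t)^2/(nc_b+O(1))$. The divergence is continuous
in $t$, and at $t=0$ it equals $\pi_0(|\theta|\sqrt{(1-L_0)/L_0};A)$. Let
$n\to\infty$, then $b\to0$, so that $c_b\to1$, and then $\tau\to0$. This proves
\eqref{eq:lam}.

For \eqref{eq:two}, fix $d$ and $p$, and write $V_L(f)$ for $V(f,Q_1)$ under
$L$. Let $L\in\cL_\eta$, $f=\theta_i-\mu_i(L)$ and $\tilde f=f\,d\pi/d\pi_0$.
Then $\pi(fg)=\pi_0(\tilde fg)$ and $\cE\ge(1-\eta)^2(1+\eta)^{-1}\cE_0$. By
\eqref{eq:var}, $V_L(f)\le(1+O(\eta))V_{L_0}(\tilde f)$.

The function $\tilde f-\theta_i$ has mean zero under $\pi_0$ and is bounded by
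$O(\eta)(1+|\theta_i|)$, uniformly in $L$. Hence
$V_{L_0}(\tilde f-\theta_i)=O(\eta^2)$ by \eqref{eq:jump}. As
$V_{L_0}^{1/2}$ is a seminorm, \eqref{eq:finite} shows that the left side of
\eqref{eq:two} is at most $\sum_iV_{L_0}(\theta_i)=C(1,I)+d$. Finally,
$\sqrt{1-L_0}\ge1-L_0$, so
\[
\cI\ge\pi_0\big(|\theta|(L_0^{-1/2}-L_0^{1/2})\big)^2
=\frac{2^{d+1}\chi_d^2}{p}\,\big(1-3^{-(d+1)/2}p\big)^2 .
\]
Now use \eqref{eq:upper} and $\chi_d^2\ge d^2/(d+1)$.
\end{proof}

\section{Analysis of Gaussian Steps at Finite Budgets}\label{app:finite}

Theorem~\ref{thm:gauss} describes runs whose length tends to infinity before
the dimension does. Here the two grow together. At each exponential budget, at
most one limiting Gaussian scale can avoid an exponential loss against
$\Delta_n$, and this scale depends on the budget. Steps that shrink with $d$
always suffer such a loss.

\begin{prop}\label{prop:finite}
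Let $L_0$ be given by \eqref{eq:gauss}. Fix $\beta>1$, and put
$\beta'=\min\{\beta,2\}$. Suppose that, as $d\to\infty$, both $np$ and $Np$ are
$e^{\beta d/2+o(d)}$. Use $M=1$ and $q=\cN(0,s_dI)$, where
$s_d\to s\in[0,\infty)$ and $s\ne\beta'-1$. Then there is $c>0$ such that, for
$f=\sign(\theta_1)$ and all large $d$,
\[
\sup_{L\in\cL}\E|\bar f_N-\pi(f)|\ge e^{cd}\Delta_n .
\]
\end{prop}

\begin{proof}
Let $J(t)=(t-1-\log t)/2$ and $b=1-1/\beta'\in(0,1/2]$. Then
\[
\Delta_n\le\pi_0\big((nL_0)^{-b}\big)=(np)^{-b}(1-b)^{-d/2}
=e^{-\gamma d+o(d)},\qquad\gamma=J(\beta')+\frac{\beta-\beta'}4 .
\]
Fix $t>1$, and let $A=\{td\le|\theta|^2\le td+1\}$, $\nu=\cN(0,(1+s_d)I)$ and
$h=N\nu(L_0;A)$. Stirling's formula for the $\chi^2$ density gives
\[
\pi_0(A)=e^{-dJ(t)+o(d)},\qquad
h=\exp\Big\{d\Big[\frac{\beta-t}2-J\Big(\frac t{1+s}\Big)\Big]+o(d)\Big\}.
\]
Apply the proof of Lemma~\ref{lem:lower} to the chain, with
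$u=\frac1{10}\min\{1,h^{-1/2}\}\mathbf 1_A$. By symmetry $\pi_0(uf)=0$. Under
$L_+$, each proposal has law $\pi_+*q\le\frac54\nu$. So \eqref{eq:kl} is at
most $(6+27.5)/100<1/2$, and the worst-case error is at least
$\pi_0(u)/2=e^{-\gamma_td+o(d)}$, where
\[
\gamma_t=J(t)+\frac12\max\Big\{0,\;\frac{\beta-t}2-J\Big(\frac t{1+s}\Big)\Big\}.
\]
By assumption $J(\beta'/(1+s))>0$. If $\beta>2$, taking $t=2$ gives
$\gamma_t<\gamma$. If $\beta\le2$, take $t$ slightly below $\beta$. The maximum
is then zero, and $\gamma_t=J(t)<J(\beta)=\gamma$.
\end{proof}

\end{document}
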